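\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\logit}{\operatorname{logit}}

\begin{document}

\title{Optimal Restricted Permutations for Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a two-sample permutation test can gain when its statistic is held fixed and its permutations are chosen from the pooled sample.
First, for the difference in means and every pair of distributions on the line, we find the best Bahadur exponent over all such choices. It is a Kullback--Leibler distance to the set of nonincreasing functions. It equals the best exponent of \emph{any} valid test exactly when the second distribution is stochastically larger than the first. This covers every positive shift, with no moment assumption.
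Second, with equal sample sizes, an MMD statistic can be made optimal against every alternative if and only if its squared feature distance is an effective resistance. The energy and Laplace kernels on the line qualify, and the Gaussian kernel does not.
Third, for local shifts of an unknown density, a design computed from the unlabeled data gives the difference in means full Fisher efficiency as the level tends to zero.
All the tests are valid in finite samples.
\end{abstract}

\section{Introduction}

A permutation test has two ingredients, a statistic and a set of relabelings. Power is usually sought through the first, while the second is taken to be the whole symmetric group \citep{hoeffding}. Validity does not require this. After one extra random draw, any distribution on permutations gives a valid $p$-value \citep{besag,hemerik,ramdas}. The permutations can therefore be chosen for power.

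Several papers explore this freedom. \citet{koninghemerik} and \citet{koning} obtain power gains from small subgroups in location models, and \citet{domingo} use binned permutations to save computation. \citet{ho} forms blocks from the pooled values and exchanges observations between low and high blocks. That paper treats the difference in means and the maximum mean discrepancy (MMD), and leaves the optimal blocks and pairing open.

The closest power analysis is that of \citet{kim}, for the difference in means with permutations drawn independently of the data. They give conditions under which the test matches the local power of the $z$-test in the i.i.d.\ model, and they obtain a gain in a model with heterogeneous strata. We show that permutations chosen from the pooled values can pass the $z$-test benchmark in the i.i.d.\ model itself. We also find the exact limit of this gain at small significance levels.

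\paragraph{Our perspective.}
A set of permutations can be read as a codebook. Each permutation arranges the pooled values into a codeword, the labels are the output of a binary channel, and the statistic is a decoding rule. A small $p$-value means that the true codeword wins in a large codebook. The statistic is generally not the likelihood, so this is a problem of \emph{mismatched decoding} \citep{csiszar,scarlett}.

We borrow from \citet{lapidoth} the idea that a product of random codebooks can beat a single one. Auxiliary channels have also been used before to prove converses \citep{kangarshahi}. We know of no general single-letter formula for mismatch capacity, but the present problem, with binary output and prescribed composition, can be solved exactly.

The construction rests on two observations. In a block containing only two distinct values, with the second sample more frequent at the higher one, the difference in means orders relabelings just as the likelihood does. Moreover, if the observed labeling wins in every block separately, it wins overall, however badly the statistic weights the blocks. So we pair low and high values, give each pair its own list of relabelings, and take the Cartesian product of the lists.

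\paragraph{Contributions.}
Let $\mu$ be the pooled law, and let $\eta(z)$ be the probability that an observation at $z$ comes from the second sample.
\begin{itemize}
\item \textbf{The optimal design for the difference in means.}
The fastest exponential rate at which a restricted $p$-value can decay is
\[
C(P,Q)=\inf_{r\ \text{nonincreasing}}\int \kl(\eta,r)\,d\mu .
\]
A single design, which inspects a vanishing fraction of the labels, attains it at every alternative. Under stochastic ordering no valid test does better (Theorem~\ref{thm:mean}).

\item \textbf{The kernels that can be made optimal.}
Restricted permutations make an MMD optimal at every alternative exactly when the kernel comes from electrical networks (Theorem~\ref{thm:mmd}).

\item \textbf{Full efficiency from unlabeled data.}
For local shifts and small levels, the efficacy of the difference in means rises from the reciprocal variance to the Fisher information. The design uses neither the labels nor knowledge of the density (Theorem~\ref{thm:local}).
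\end{itemize}

Section~\ref{sec:setup} defines the designs, and Section~\ref{sec:tails} proves general bounds on their $p$-values. Section~\ref{sec:main} treats the two statistics. Section~\ref{sec:power} turns to power, Section~\ref{sec:design} interprets the construction, and Section~\ref{sec:conclusion} lists what remains open.

\section{Setup and Paired-Block Product Construction}
\label{sec:setup}

\subsection{Two-sample framework and notation}

We observe independent i.i.d.\ samples of sizes $n_1$ and $n_2$ from laws $P$ and $Q$ on a Polish space $\mathcal X$, and test $H_0:P=Q$. Put $N=n_1+n_2$ and assume $\lambda_N=n_2/N\to\lambda\in(0,1)$. List the pooled observations in uniformly random order as $Z=(Z_1,\dots,Z_N)$. Let $g_i=1$ if $Z_i$ comes from the second sample, and $g_i=0$ otherwise. Set
\begin{equation}\label{eq:eta}
\mu=(1-\lambda)P+\lambda Q,\qquad \eta=\lambda\frac{dQ}{d\mu},
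\qquad\text{so that}\qquad (\eta-\lambda)\mu=\lambda(1-\lambda)(Q-P).
\end{equation}
Write $\ell(x,y)=-x\log y-(1-x)\log(1-y)$, $H(x)=\ell(x,x)$ and $\kl(x,y)=\ell(x,y)-H(x)$. For $r:\mathcal X\to[0,1]$ define
\[
D(r)=\int\kl(\eta,r)\,d\mu,\qquad
I(P,Q)=D(\lambda)=H(\lambda)-\int H(\eta)\,d\mu .
\]

Both statistics are built from a feature map $\phi$ into a separable Hilbert space, through
\[
V(g,Z)=\frac1N\sum_{i=1}^N(g_i-\lambda_N)\phi(Z_i).
\]
\begin{itemize}
\item \textbf{Difference in means.} Here $\mathcal X=\R$, $\phi(z)=z$ and $T=V$. This is a positive multiple of the second sample mean minus the first. No moments are assumed.
\item \textbf{MMD.} Here $n_1=n_2$ and $T=\|V\|$. The map $\phi$ is the feature map of a continuous positive semidefinite kernel $k$. We assume that $\phi$ is injective and that $\int k(z,z)\,d\mu<\infty$. Given $Z$, the biased and unbiased $\widehat{\mathrm{MMD}}{}^2$ are both increasing functions of $T$, so all three give the same $p$-value.
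\end{itemize}

A sequence of $p$-values $\hat p$ has \emph{exponent} $c$ at $(P,Q)$ if $-N^{-1}\log\hat p\to c$ in probability. This is half the Bahadur slope. We say that the exponent is \emph{at most} $c$ if $-N^{-1}\log \hat p\le c+o_P(1)$.

\subsection{Validity for arbitrary designs}

\begin{definition}[Design]
A \emph{design} specifies, for each $N$, a pilot size $n_0=o(N)$ and a distribution $q$ on the permutations of $\{1,\dots,N\}$ that fix $1,\dots,n_0$. The distribution may depend on $Z$, on the pilot labels $g_1,\dots,g_{n_0}$, and on independent randomness. The design is \emph{label-blind} if it uses no labels. Its $p$-value is
\[
\hat p=q\bigl\{\sigma:\ T(g,Z_{\sigma\circ\sigma_0^{-1}})\ge T(g,Z)\bigr\},\qquad \sigma_0\sim q,
\]
where $Z_\sigma=(Z_{\sigma(1)},\dots,Z_{\sigma(N)})$.
\end{definition}

Full relabeling, permutation within blocks, and random swaps between blocks of pooled quantiles are all label-blind designs. With $y=g_{\sigma_0}$, the $p$-value can be written as
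\begin{equation}\label{eq:hub}
\hat p=q\{\tau:\ T(y,Z_\tau)\ge T(y,Z_{\sigma_0})\}.
\end{equation}
For every fixed $y$, the usual rank inequality gives
\begin{equation}\label{eq:rank}
q\bigl\{\sigma:\ q\{\tau:T(y,Z_\tau)\ge T(y,Z_\sigma)\}\le\alpha\bigr\}\le\alpha .
\end{equation}

\begin{theorem}[Validity; \citealp{ramdas}]
Under $H_0$, every design satisfies $\Prob(\hat p\le\alpha)\le\alpha$ for all $N$ and $\alpha$.
\end{theorem}

\begin{proof}
Given $Z$, the pilot labels and $q$, the other labels are uniformly arranged. Hence $y$ is independent of $\sigma_0$, and \eqref{eq:rank} applies.
\end{proof}

\subsection{Cells, paired blocks and product lists}
\label{subsec:construction}

\paragraph{Cells.}
Fix nested finite partitions $\mathcal A_N$ that together generate the Borel sets and have at most $\log N$ cells. Let $Nw_a$ be the number of non-pilot points in cell $a$. Cells with $w_a=0$ take no part in the construction. Let $z_a$ be a non-pilot point of $a$ that minimizes the sum of squared feature distances to the other such points.

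For the mean, the cells are intervals, the bounded cells exhaust $\R$ as $N\to\infty$, and their largest length $\delta$ tends to zero. For the MMD, put
\[
\delta^2=\frac1N\sum_a\ \sum_{i>n_0:\,Z_i\in a}\|\phi(Z_i)-\phi(z_a)\|^2 .
\]
In both cases let $\gamma=\min\{1/4,(\delta+1/\log N)^{1/2}\}$.

\paragraph{Label frequencies.}
We use one of two guesses $\hat\eta_a$ for the frequency of ones in cell $a$, with $0/0=1/2$. The \emph{tuned} version has $n_0=0$ and takes
\[
\hat\eta_a=\bar\eta_a:=\frac{n_2Q(a)}{n_1P(a)+n_2Q(a)}
\]
for a target alternative $(P,Q)$. It is label-blind. The \emph{pilot} version has $n_0=\lfloor\sqrt N\rfloor$ and takes the fraction of ones among the pilot points in $a$. It does not depend on $(P,Q)$. We write $\hat\eta(z)=\hat\eta_a$ for $z\in a$.

\paragraph{Pairing.}
A \emph{pairing} consists of numbers $r_a\in[0,1]$ and distinct pairs of cells $(a_j,b_j)$ with masses $m_j>0$, such that
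\begin{equation}\label{eq:pairing}
\hat\eta_{a_j}<r_{a_j}=r_{b_j}<\hat\eta_{b_j},
\qquad
\sum_{j:\,a\in\{a_j,b_j\}}m_j=w_a|\hat\eta_a-r_a|\quad\text{for every }a .
\end{equation}
The pairing depends on the statistic and is chosen in Section~\ref{sec:main}. Write $r_j=r_{a_j}$ and
\[
w_j^-=\frac{m_j}{r_j-\hat\eta_{a_j}},\qquad
w_j^+=\frac{m_j}{\hat\eta_{b_j}-r_j},\qquad
v_j=m_j\{\phi(z_{b_j})-\phi(z_{a_j})\}.
\]
By \eqref{eq:pairing}, the weights $w_j^\pm$ taken from a cell with $\hat\eta_a\ne r_a$ add up to $w_a$. For $0\le s\le1$ set
\begin{align*}
I_j(s)&=w_j^-\,\kl\Bigl(r_j-\frac{sm_j}{w_j^-},r_j\Bigr)+w_j^+\,\kl\Bigl(r_j+\frac{sm_j}{w_j^+},r_j\Bigr)\\
&=w_j^-\Bigl\{H(r_j)-H\Bigl(r_j-\frac{sm_j}{w_j^-}\Bigr)\Bigr\}+w_j^+\Bigl\{H(r_j)-H\Bigl(r_j+\frac{sm_j}{w_j^+}\Bigr)\Bigr\}.
\end{align*}
In particular,
\begin{equation}\label{eq:total}
\sum_jI_j(1)=\sum_aw_a\{H(r_a)-H(\hat\eta_a)\}.
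\end{equation}

\paragraph{Blocks and lists.}
Discard the pairs with $m_j<(\log N)^{-3}$. For the mean, also discard those that use an unbounded cell. For the retained pairs, draw uniformly at random disjoint sets $B_j^-$ and $B_j^+$ of non-pilot points, from cells $a_j$ and $b_j$, of sizes $\lfloor Nw_j^-\rfloor$ and $\lfloor Nw_j^+\rfloor$. For each block $B_j^-\cup B_j^+$, draw a list of
\[
M_j=\bigl\lceil\exp\{NI_j(1-2\gamma)\}\bigr\rceil
\]
independent uniform permutations of the block. The distribution $q$ picks one entry from each list, uniformly and independently, and fixes all other points.

After composition with $\sigma_0^{-1}$, list $j$ consists of the identity and $M_j-1$ independent uniform permutations. Thus each block offers its observed labeling and $M_j-1$ random relabelings. The $p$-value is the fraction of the $\prod_jM_j$ combinations whose statistic is at least the observed one.

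\section{Tail Bounds for Restricted Permutation $p$-Values}
\label{sec:tails}

\subsection{A tournament bound for arbitrary designs}

Let $\Prob_r$ be the law under which the pairs $(Z_i,g_i)$ are i.i.d., with $Z_i\sim\mu$ and $g_i\mid Z_i\sim\mathrm{Bernoulli}(r(Z_i))$. The definitions of $T$ and $\hat p$ make sense for any number of ones, with $\lambda_N$ treated as a constant.

\begin{lemma}[Change of measure]\label{lem:change}
Let $r$ be bounded away from $0$ and $1$. Suppose that there are events $G_N$ with $\Prob(G_N)\to1$ such that $\Prob_r(G_N,\ \hat p\le\alpha)\le e^{o(N)}\alpha$, uniformly in $\alpha$. Then $\hat p$ has exponent at most $D(r)$.
\end{lemma}

\begin{proof}
The true law $\Prob$ is $\Prob_\eta$ conditioned on $\sum_i g_i=n_2$, an event of probability $e^{-o(N)}$. The law of large numbers in each sample gives $\log(d\Prob/d\Prob_r)=ND(r)+o_P(N)$ under $\Prob$. For $\alpha=e^{-N(D(r)+2\eps)}$ it follows that
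\[
\Prob(\hat p\le\alpha)\le o(1)+e^{N(D(r)+\eps)}e^{o(N)}\alpha\to0 .\qedhere
\]
\end{proof}

Taking $r\equiv\lambda$ and $G_N=\{\sum_i g_i=n_2\}$ recovers the classical fact that every valid $p$-value has exponent at most $I(P,Q)$ \citep{bahadur,hajek}.

The next lemma allows many more choices of $r$. Its final counting step is the tournament argument used for the jackknife+ \citep{jackknife}.

\begin{lemma}[Tournament bound]\label{lem:tournament}
Let $r$ be bounded away from $0$ and $1$. Every design has exponent at most $D(r)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $T$ is the difference in means and $r$ is nonincreasing.
\item[(b)] $T$ is the MMD, $\mu$ has finite support, and $r$ is a nonincreasing function of $u=\langle e,\phi\rangle$. Here $e$ is any unit vector with $\langle e,v\rangle=\|v\|$, where $v=\int\phi\,d(Q-P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
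In case (a) put $e=1$ and $u(z)=z$. Write $L(y,\sigma)=\langle e,V(y,Z_\sigma)\rangle$. Work under $\Prob_r$, given $Z$, the pilot labels and $q$. Take independent uniform variables $U_i$, and define for all $\sigma$ at once
\[
y_i^\sigma=\mathbf 1\{U_i\le r(Z_{\sigma(i)})\}\quad(i>n_0),\qquad y_i^\sigma=g_i\quad(i\le n_0).
\]
If $\sigma_0\sim q$ is independent of $U$, then $(\sigma_0,y^{\sigma_0})$ has the law of $(\sigma_0,g_{\sigma_0})$.

Say that $\tau$ \emph{defeats} $\sigma$ if $T(y^\sigma,Z_\tau)\ge T(y^\sigma,Z_\sigma)$. By \eqref{eq:hub}, $\hat p$ is the $q$-mass of the permutations that defeat $\sigma_0$. For any $\sigma,\tau$,
\begin{multline}\label{eq:anti}
\{L(y^\sigma,\sigma)-L(y^\sigma,\tau)\}+\{L(y^\tau,\tau)-L(y^\tau,\sigma)\}\\
=\frac1N\sum_i(y_i^\sigma-y_i^\tau)\{u(Z_{\sigma(i)})-u(Z_{\tau(i)})\}.
\end{multline}
Every summand is nonpositive, because $r$ is nonincreasing in $u$.

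(a) Here $T=L$, so of any two permutations at least one defeats the other. Fix $U$, and let $S$ be the set of $\sigma$ whose defeaters have mass at most $\alpha$. Counting pairs in $S\times S$ gives $q(S)^2\le2\alpha q(S)$. Hence $\Prob_r(\hat p\le\alpha)\le2\alpha$, and Lemma~\ref{lem:change} applies.

(b) Under $\Prob$ we have $V(g,Z)\to v/4$ in probability. So for some $\eps_N\to0$ the event
\[
G_N=\{\|V(g,Z)\|\le\langle e,V(g,Z)\rangle+\eps_N\}
\]
has probability tending to one. Keep in $S$ only those $\sigma$ with $T(y^\sigma,Z_\sigma)\le L(y^\sigma,\sigma)+\eps_N$.

Suppose that $\sigma,\tau\in S$ and neither defeats the other. Since $L\le T$, both braces on the left of \eqref{eq:anti} exceed $-\eps_N$. Each index with $y_i^\sigma\neq y_i^\tau$ contributes at most $-c/N$ on the right, where $c>0$ is a lower bound for the gaps between distinct values of $u$ on the support. Thus $y^\sigma$ and $y^\tau$ differ in at most $2\eps_NN/c$ places.

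For a given $\sigma$, this leaves $e^{o(N)}$ possible values of $y^\tau$. By \eqref{eq:rank}, each value accounts for mass at most $\alpha$ in $S$. Therefore $q(S)^2\le(2+e^{o(N)})\alpha q(S)$, and Lemma~\ref{lem:change} applies again.
\end{proof}

By \eqref{eq:eta}, the derivative of $D(\lambda-\eps\mathbf 1\{u>t\})$ at $\eps=0$ is $Q(u>t)-P(u>t)$. Consequently,
\begin{equation}\label{eq:strict}
Q(u>t)<P(u>t)\quad\Longrightarrow\quad D(\lambda-\eps\mathbf 1\{u>t\})<I(P,Q)\ \text{ for small }\eps>0 .
\end{equation}

\subsection{Concentration within paired blocks}

We now analyze the construction of Section~\ref{subsec:construction}. The results hold for both versions and for any pairing computed from $Z$ and $\hat\eta$. Let $\tilde\eta_a$ be the actual fraction of ones among the non-pilot points of cell $a$.

\begin{lemma}[Accuracy of the cells]\label{lem:cells}
We have $\sum_aw_a|\hat\eta_a-\tilde\eta_a|=o_P(N^{-1/5})$, and
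\[
\sum_a|w_a-\mu(a)|+\sum_a|w_a\hat\eta_a-\lambda Q(a)|+\frac1N\sum_{i>n_0}|\hat\eta(Z_i)-\eta(Z_i)|+\gamma=o_P(1).
\]
\end{lemma}

\begin{proof}
There are at most $2\log N$ cell-by-label frequencies. Each has standard deviation $O(N^{-1/2})$ outside the pilot and $O(N^{-1/4})$ inside it. Hence $\sum_aw_a|\tilde\eta_a-\bar\eta_a|$ and $\sum_aw_a|\hat\eta_a-\bar\eta_a|$ are $O_P(N^{-1/4}\log N)$. This gives the first claim and handles the first two sums.

Next, $\bar\eta-\E_\mu[\eta\mid\mathcal A_N]\to0$ uniformly on cells of positive mass, and $\E_\mu[\eta\mid\mathcal A_N]\to\eta$ in $L^1(\mu)$ by martingale convergence. The law of $Z_i$ is at most $2\mu$ for large $N$, so the third sum is $o_P(1)$.

For the MMD, averaging over the possible choices of $z_a$ gives
\[
\delta^2\le\frac2N\sum_i\|\phi(Z_i)-\E_\mu[\phi\mid\mathcal A_N](Z_i)\|^2 .
\]
This is $o_P(1)$ by martingale convergence in $L^2$. For the mean, $\delta\to0$ by construction.
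\end{proof}

For a relabeling of block $j$, define $s_j$ by requiring that it moves a net number $(1-s_j)Nm_j$ of ones from $B_j^+$ to $B_j^-$. Put $s_j=1$ for discarded pairs. Replacing each relabeled point by its cell representative shows that every reference labeling $g'$ satisfies
\begin{equation}\label{eq:update}
\Bigl\|V(g',Z)-V(g,Z)-\sum_j(s_j-1)v_j\Bigr\|\le\delta .
\end{equation}

\begin{lemma}[Margin in every block]\label{lem:margin}
With probability tending to one, all $M_j-1$ random relabelings of every retained block have $s_j\le1-\gamma$. If $\max_j|r_j-1/2|=o_P(N^{-1/5})$, then with probability tending to one they all have $|s_j|\le1-\gamma$.
\end{lemma}

\begin{proof}
Cross-classify block $j$ by part and by label, and divide the counts by $N$. The parts are random subsets of their cells, and there are at most $\log^2N$ blocks. So by Lemma~\ref{lem:cells} and Chebyshev's inequality, with probability tending to one the table at $s_j=s$ is within $O(N^{-1/5})$ of
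\begin{equation}\label{eq:table}
\begin{pmatrix}
w_j^+r_j+sm_j& w_j^+(1-r_j)-sm_j\\
w_j^-r_j-sm_j& w_j^-(1-r_j)+sm_j
\end{pmatrix},
\end{equation}
for all $j$ and $s$. Condition on data and blocks for which this holds.

Let $\iota(s)$ be the total mass of the actual table times its mutual information. The bounds $e^{nH(x/n)}/(n+1)\le\binom nx\le e^{nH(x/n)}$ show that a uniform relabeling produces a given table with probability at most $(N+1)e^{-N\iota(s)}$. The function $\iota$ is convex. It vanishes at the table with independent rows and columns, where $s=o(1)$ because $m_j\ge(\log N)^{-3}$.

Since $x\log x$ is H\"older continuous of order $1/2$, we have $\iota(1-\gamma)=I_j(1-\gamma)+O(N^{-1/10})$. Hence
\[
\Prob(s_j>1-\gamma)\le(N+1)^2\exp\{-NI_j(1-\gamma)+O(N^{9/10})\}.
\]
Convexity, $I_j(0)=0$ and Pinsker's inequality give, for large $N$,
\[
I_j(1-\gamma)-I_j(1-2\gamma)\ge I_j(\gamma)\ge2\gamma^2m_j^2\ge2(\log N)^{-7}.
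\]
A union bound over blocks and list entries proves the first claim.

When $r_j=1/2$, replacing $s$ by $-s$ exchanges the columns of \eqref{eq:table}. Under the extra hypothesis this remains true up to $O(N^{-1/5})$. The same estimate then bounds $\Prob(s_j<-1+\gamma)$.
\end{proof}

A combination of list entries \emph{alters} block $j$ if it uses one of the $M_j-1$ random relabelings there. Let $\mathcal W$ be the family of sets of altered blocks, over all combinations whose statistic is at least the observed one.

\begin{lemma}[Exponents add over blocks]\label{lem:add}
Suppose that for every vector $e$,
\begin{equation}\label{eq:sep}
\max_{W\in\mathcal W}\ \sum_{j\in W}|\langle e,v_j\rangle|=o_P(1).
\end{equation}
Then $-N^{-1}\log\hat p\ge\sum_aw_a\{H(r_a)-H(\hat\eta_a)\}-o_P(1)$.
\end{lemma}

\begin{proof}
At most $\prod_{j\in W}M_j$ combinations have altered set $W$, and there are $e^{o(N)}$ sets $W$. Therefore
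\[
-\frac1N\log\hat p\ge\min_{W\in\mathcal W}\sum_{j\text{ retained},\ j\notin W}I_j(1-2\gamma)-o(1).
\]
The function $H$ is uniformly continuous and $\sum_j(w_j^-+w_j^+)\le1$. So replacing $I_j(1-2\gamma)$ by $I_j(1)$ costs $o_P(1)$ in total. By \eqref{eq:total}, it remains to show that the discarded pairs, and the pairs in any $W\in\mathcal W$, contribute $o_P(1)$ to $\sum_jI_j(1)$.

For each $\eps>0$ there is a $c_\eps$ with $|H(x)-H(y)|\le\eps+c_\eps(x-y)^2$. This gives
\[
I_j(1)\le\eps(w_j^-+w_j^+)+c_\eps\,m_j(\hat\eta_{b_j}-\hat\eta_{a_j}).
\]
It is thus enough to bound sums of $m_j(\hat\eta_{b_j}-\hat\eta_{a_j})$. The discarded pairs have $\sum m_j\le1/\log N$, plus the weight of the two unbounded cells in the case of the mean. This is $o_P(1)$.

Now let $(e_l)$ be an orthonormal basis. Since $\phi$ is continuous and injective on a Polish space, the functions $\langle e_l,\phi\rangle$ generate the Borel sets. We can therefore approximate $\eta$ in $L^1(\mu)$ by a bounded function $\Psi$ satisfying
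\[
|\Psi(z)-\Psi(z')|\le A\sum_{l\le d}|\langle e_l,\phi(z)-\phi(z')\rangle|
\]
for some finite $A$ and $d$. The pairs that use cell $a$ have total mass at most $w_a$. Hence
\[
\sum_{j\in W}m_j(\hat\eta_{b_j}-\hat\eta_{a_j})
\le A\sum_{l\le d}\sum_{j\in W}|\langle e_l,v_j\rangle|+\sum_aw_a|\hat\eta_a-\Psi(z_a)|,
\]
where the last sum runs over cells used by retained pairs. The first term is $o_P(1)$ uniformly over $\mathcal W$, by \eqref{eq:sep}. By Lemma~\ref{lem:cells}, the second is at most
\[
\frac1N\sum_{i>n_0}|\hat\eta(Z_i)-\Psi(Z_i)|+Ad\delta=\|\eta-\Psi\|_{L^1(\mu)}+o_P(1).
\]
Letting $\Psi\to\eta$ completes the proof.
\end{proof}

\section{Optimal Exponents for Canonical Two-Sample Statistics}
\label{sec:main}

\subsection{Difference in sample means}

Order the cells from left to right. Let $r_a$ be the slopes of the least concave majorant of the points
\[
(0,0),\qquad \Bigl(\sum_{a\le c}w_a,\ \sum_{a\le c}w_a\hat\eta_a\Bigr)\quad\text{for all cells }c .
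\]
This is the nonincreasing isotonic regression of $\hat\eta$ \citep{robertson}. The majorant lies above the points and touches them wherever its slope changes. So on each maximal run where $r$ is constant, the initial sums of $w_a(\hat\eta_a-r_a)$ are nonpositive and the total is zero.

Scan each run from the left, and match every surplus with the nearest earlier unmatched deficits. This gives a pairing with $a_j<b_j$, and hence $v_j>0$, for every $j$.

\begin{theorem}[Optimal design for the difference in means]\label{thm:mean}
For arbitrary laws $P,Q$ on $\R$, let
\[
\boxed{\quad C(P,Q)=\inf\Bigl\{\int\kl(\eta,r)\,d\mu:\ r:\R\to[0,1]\text{ nonincreasing}\Bigr\}.\quad}
\]
\begin{enumerate}
\item[(a)] Every design has exponent at most $C(P,Q)$.
\item[(b)] The label-blind design tuned to $(P,Q)$ has exponent $C(P,Q)$. The pilot design has exponent $C(P,Q)$ at every $(P,Q)$.
\item[(c)] $C(P,Q)=I(P,Q)$ if and only if $Q(t,\infty)\ge P(t,\infty)$ for all $t$. In that case the designs in (b) are optimal among all valid tests, whatever their statistic.
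\end{enumerate}
\end{theorem}

\begin{proof}
For nonincreasing $r$, put $r^\eps=(1-\eps)r+\eps/2$. This function is nonincreasing and bounded away from $0$ and $1$, and
\begin{equation}\label{eq:clip}
\ell(x,r^\eps)\le\ell(x,r)-\log(1-\eps).
\end{equation}
Part (a) follows from Lemma~\ref{lem:tournament}(a) applied to $r^\eps$, on letting $\eps\downarrow0$.

For (b), Lemma~\ref{lem:margin} and \eqref{eq:update} show that, with probability tending to one, every $W\in\mathcal W$ satisfies
\[
\gamma\sum_{j\in W}v_j\le\delta\le\gamma^2 .
\]
Since $v_j>0$, condition \eqref{eq:sep} holds. Extend the isotonic regression $r$ to a nonincreasing function that is constant on each cell. On each run, $r$ is the weighted mean of $\hat\eta$. By \eqref{eq:clip} and Lemma~\ref{lem:cells},
\[
\sum_aw_aH(r_a)=\sum_aw_a\ell(\hat\eta_a,r_a)\ge\int\ell(\eta,r^\eps)\,d\mu+\log(1-\eps)-o_P(1).
\]
Lemma~\ref{lem:cells} also gives $\sum_aw_aH(\hat\eta_a)\to\int H(\eta)\,d\mu$ in probability. Lemma~\ref{lem:add} now yields
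\[
-N^{-1}\log\hat p\ge C(P,Q)+\log(1-\eps)-o_P(1).
\]
Let $\eps\downarrow0$ and combine this with (a).

For (c), we always have $C\le D(\lambda)=I$. If the ordering fails, \eqref{eq:strict} makes the inequality strict. If it holds, convexity of $\kl(x,\cdot)$ and \eqref{eq:eta} give
\[
D(r)\ge D(\lambda)+\int r\,d(P-Q)\ge I(P,Q)
\]
for every nonincreasing $r$.
\end{proof}

\subsection{Maximum mean discrepancy}

\begin{definition}[Resistance kernel]
We call $k$ a \emph{resistance kernel} if every finite $F\subset\mathcal X$ carries a connected electrical network whose effective resistance between any $x,y\in F$ is $\|\phi(x)-\phi(y)\|^2$.
\end{definition}

Equivalently, $\|\phi(x)-\phi(y)\|^2$ is a resistance metric in the sense of \citet{kigami}. We use two standard facts about networks \citep[Chapter~2]{lyons}. The first is that effective resistance satisfies the triangle inequality.

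The second is Thomson's principle. Let $\mathcal L$ be the Laplacian and let $\nu$ be a vector with sum zero. Among flows $\theta$ with net inflow $\nu$, the energy $\mathcal E(\theta)=\sum_{\text{edges}}\theta^2/\text{conductance}$ has minimum $\nu^\top\mathcal L^+\nu$, attained by the electrical current. For a resistance kernel, polarization then gives
\begin{equation}\label{eq:thomson}
\Bigl\|\sum_{x\in F}\nu_x\phi(x)\Bigr\|^2=\min\{\mathcal E(\theta):\ \theta\text{ has net inflow }\nu\}.
\end{equation}

The pairing is read off from the current. Take $r$ to be the constant $\sum_aw_a\hat\eta_a/\sum_aw_a$. Let $\theta$ be the current on $F=\{z_a\}$ with net inflow $w_a(\hat\eta_a-r)$ at $z_a$, and orient the edges so that $\theta\ge0$. A current is driven by a potential, so it has no directed cycles. It therefore splits into paths from deficit cells to surplus cells. Grouping the paths by their endpoints gives
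\[
\theta=\sum_j\theta_j,\qquad \theta_j\ge0,
\]
where $\theta_j$ carries some mass $m_j$ from $z_{a_j}$ to $z_{b_j}$. These masses satisfy \eqref{eq:pairing}.

\begin{theorem}[Kernels that can be made optimal]\label{thm:mmd}
For the MMD with $n_1=n_2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $k$ is a resistance kernel.
\item[(b)] A single design has exponent $I(P,Q)$ at every $(P,Q)$ with $\int k(z,z)\,d\mu<\infty$.
\item[(c)] For each finitely supported pair $(P,Q)$, some design has exponent $I(P,Q)$.
\end{enumerate}
Under (a), the label-blind design tuned to any pair in (b) also has exponent $I(P,Q)$ there.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The argument covers both the pilot and the tuned version. Put $\bar v=\sum_jv_j=\sum_aw_a(\hat\eta_a-r)\phi(z_a)$. By Lemma~\ref{lem:cells}, $|r-1/2|=o_P(N^{-1/5})$. Also $\sum_aw_a\|\phi(z_a)\|^2=O_P(1)$, and the pilot contributes $O_P(N^{-1/2})$ to $V$. The Cauchy--Schwarz inequality gives
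\[
\|V(g,Z)-\bar v\|\le\delta+o_P(N^{-1/10}).
\]
With probability tending to one, both this distance and $\delta$ are at most $\gamma^2$, and the two-sided conclusion of Lemma~\ref{lem:margin} holds. We work on that event.

Take a combination whose statistic is at least the observed one, with altered set $W$. By \eqref{eq:update},
\[
\Bigl\|\sum_js_jv_j\Bigr\|\ge\|\bar v\|-3\gamma^2 .
\]
Let $\theta_W=\sum_{j\in W}\theta_j$. On every edge, $|\sum_js_j\theta_j|\le\theta-\gamma\theta_W$ and $(\theta-\gamma\theta_W)^2\le\theta^2-\gamma\theta_W^2$. So \eqref{eq:thomson} gives
\[
\Bigl\|\sum_js_jv_j\Bigr\|^2\le\mathcal E(\theta)-\gamma\,\mathcal E(\theta_W)=\|\bar v\|^2-\gamma\,\mathcal E(\theta_W).
\]
The two displays imply $\mathcal E(\theta_W)\le6\gamma\|\bar v\|$. For a unit vector $e$, choose suitable signs and use \eqref{eq:thomson} once more:
\[
\sum_{j\in W}|\langle e,v_j\rangle|\le\Bigl\|\sum_{j\in W}\pm v_j\Bigr\|\le\mathcal E(\theta_W)^{1/2}\le(6\gamma\|\bar v\|)^{1/2}=o_P(1).
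\]
Thus \eqref{eq:sep} holds. The lower bound in Lemma~\ref{lem:add} converges to $\log2-\int H(\eta)\,d\mu=I(P,Q)$, and no valid $p$-value has a larger exponent.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Fix a finite set $F$. By Lemma~\ref{lem:tournament}(b) and \eqref{eq:strict}, all $P,Q$ on $F$ and all $u$ allowed in that lemma satisfy
\begin{equation}\label{eq:order}
Q(u>t)\ge P(u>t)\qquad\text{for every }t .
\end{equation}

We first show that the vectors $\phi(x)$, $x\in F$, are affinely independent. Otherwise $v=0$ for some $P\ne Q$, and every unit vector $e$ is allowed. Choose $e$ so that $u$ is injective on $F$. Applying \eqref{eq:order} to $e$ and $-e$ gives $P=Q$, a contradiction.

Let $\mathcal L$ be the pseudo-inverse of the doubly centered Gram matrix on $F$. It is symmetric, and its null space consists of the constants. Given a nonconstant $f:F\to\R$, choose $P,Q$ with $Q-P$ a positive multiple of $\mathcal Lf$. Then $u$ is an increasing affine function of $f$, so \eqref{eq:order} says that
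\[
\sum_{x:\,f(x)>t}(\mathcal Lf)(x)\ge0\qquad\text{for every }t .
\]
For $x\neq y$, take $f(x)=\eps$, $f(y)=-1$, $f=0$ elsewhere, and $t=\eps/2$. We obtain $\eps\mathcal L_{xx}-\mathcal L_{xy}\ge0$, and so $\mathcal L_{xy}\le0$. Hence $\mathcal L$ is the Laplacian of a connected network. Since $\mathcal L^+$ is the centered Gram matrix, its effective resistances are $\|\phi(x)-\phi(y)\|^2$.
\end{proof}

\begin{corollary}[Standard kernels]
The energy and Laplace kernels on $\R$ satisfy the conditions of Theorem~\ref{thm:mmd}. The Gaussian kernel fails them in every dimension. The energy and Laplace kernels, defined with the Euclidean norm, fail them in dimension two and above.
\end{corollary}

\begin{proof}
The energy kernel has squared feature distance proportional to $|x-y|$, which is the resistance of a path.

For $k(x,y)=e^{-|x-y|}$, take $x_1<\dots<x_n$ and put $\rho_i=e^{-(x_{i+1}-x_i)}$, with $\rho_0=\rho_n=0$. The inverse Gram matrix $K^{-1}$ is tridiagonal. Its off-diagonal entries are $-\rho_i/(1-\rho_i^2)$, and its row sums are
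\[
c_i=(1+\rho_{i-1})^{-1}+(1+\rho_i)^{-1}-1>0 .
\]
Thus $\mathcal L=K^{-1}-cc^\top/\sum_ic_i$ has nonpositive off-diagonal entries, as required.

For the Gaussian kernel, $2-2e^{-|x-y|^2}$ violates the triangle inequality at three close, equally spaced collinear points.

Finally, consider the corners of a square. The resistances determine the network, so it has a common conductance $c$ on the sides and $c'$ on the diagonals. The ratio of side resistance to diagonal resistance is then $1/2+(c+c')/(4c)\ge3/4$. For the energy kernel this ratio is $1/\sqrt2<3/4$. For the Laplace kernel it tends to $1/\sqrt2$ as the square shrinks.
\end{proof}

\section{From Exponents to Power}
\label{sec:power}

Throughout this section $T$ is the difference in means.

\subsection{Strict improvement over full relabeling}

Suppose that $\log(dQ/dP)$ is affine and increasing, as for a Gaussian shift. The Neyman--Pearson lemma, applied given $Z$, shows that full relabeling with the usual boundary randomization is most powerful among permutation tests \citep{lehmann}. No restriction can help in that case. Among equivalent, stochastically ordered laws with finite means, this is the only exception.

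\begin{corollary}[Power one against power zero]
Let $P,Q$ be mutually absolutely continuous with finite means, and let $Q$ be stochastically larger. Suppose that $\log(dQ/dP)$ is not almost everywhere affine. Then there is a $c_0<I(P,Q)$ with the following property. At level $e^{-Nc}$, for any $c\in(c_0,I(P,Q))$, the designs of Theorem~\ref{thm:mean} have power tending to one, and full relabeling has power tending to zero.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:mean}, only full relabeling needs attention. For large $B$, the functions $1$, $z$ and $\logit\eta$ are linearly independent under $\mu$ on the set $\{|z|+|\logit\eta|\le B\}$. Since $H'=-\logit$, a small bounded perturbation of $\eta$ on that set gives $\eta':\R\to[0,1]$ with
\[
\int\eta'\,d\mu=\lambda,\qquad\int z\eta'\,d\mu>\int z\eta\,d\mu,\qquad\int H(\eta')\,d\mu>\int H(\eta)\,d\mu .
\]

Given $Z$, draw independent labels $g_i'\sim\mathrm{Bernoulli}(\eta'(Z_i))$. Apply the law of large numbers to $\sum_i g_i'$, to $\sum_i g_i'Z_i$, and to the log-probability of $g'$. With probability tending to one, it shows that at least $\exp\{N\int H(\eta')\,d\mu-o(N)\}$ vectors satisfy
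\[
\sum_ig_i'=n_2+o(N),\qquad\sum_ig_i'Z_i=N\int z\eta'\,d\mu+o(N).
\]
Flip $o(N)$ labels in each vector so that it has exactly $n_2$ ones. This map is at most $e^{o(N)}$-to-one. By uniform integrability, it changes the second sum by $o(N)$.

The observed sum is $N\int z\eta\,d\mu+o_P(N)$, so all the resulting labelings exceed it. Dividing by $\binom N{n_2}$ shows that the exponent is at most $c_0=H(\lambda)-\int H(\eta')\,d\mu<I(P,Q)$.
\end{proof}

\subsection{Local shifts of an unknown density}

Let $P$ have an absolutely continuous density $f$, with score $\psi=-f'/f$ and finite Fisher information $J=\int\psi^2\,dP$. Let $Q$ be $P$ shifted by $t\sqrt h$, where $h=1/n_1+1/n_2$.

Two benchmarks are classical \citep[Chapters 13--15]{vdv}. Any level-$\alpha$ test has limiting power at most $\Phi(t\sqrt J-z_{1-\alpha})$. If $P$ has finite variance $\sigma_P^2$, full relabeling has limiting power $\Phi(t/\sigma_P-z_{1-\alpha})$. Recall that $z_{1-\alpha}\sim\sqrt{2\log(1/\alpha)}$, and that $\sigma_P^2J>1$ unless $f$ is Gaussian.

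\begin{theorem}[Full efficiency without labels]\label{thm:local}
There are label-blind designs, depending on $\alpha$ but not on $f$ or $t$, such that for every $f$ as above and every $\eps>0$,
\[
\lim_{\alpha\downarrow0}\ \liminf_{N\to\infty}\ \Prob(\hat p\le\alpha)=1
\qquad\text{at}\qquad t=(1+\eps)\sqrt{2\log(1/\alpha)/J}.
\]
\end{theorem}

With $1-\eps$ in place of $1+\eps$, the same double limit is zero for every test. When $f$ is not Gaussian, has finite variance, and $(1+\eps)^2<\sigma_P^2J$, it is zero for full relabeling even at the stated $t$.

\begin{proof}
\emph{The design.}
Put $\Lambda=\log(1/\alpha)$. For small $\alpha$, partition $\R$ into $K\le\Lambda^{1/4}$ intervals, independently of $N$. As $\alpha\downarrow0$, let the partitions be nested, with bounded cells that exhaust $\R$ and have largest length $\delta\to0$.

For a cell $a$ with endpoints $x<x'$, let $d_a=\int_a\psi\,dP=f(x)-f(x')$, where $f(\pm\infty)=0$. From the \emph{values} of the first $\lfloor\sqrt N\rfloor$ pooled points, form a nonnegative kernel estimate $\hat f$ of $f$ at the finite endpoints. It is consistent because $f$ is bounded and continuous.

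The resulting $\hat d_a$ sum to zero, and their initial sums are values of $-\hat f$. So deficits can again be matched to surpluses on their right, with masses $\hat m_j$ on pairs $a_j<b_j$. Put
\[
\omega_j=\frac{\hat m_j}{|\hat d_{a_j}|}\mathbf 1_{a_j}+\frac{\hat m_j}{\hat d_{b_j}}\mathbf 1_{b_j},\qquad\text{so that}\qquad\sum_j\omega_j\le1 .
\]
Assign each remaining point independently to block $j$ with probability $\omega_j(Z_i)$. For pairs of bounded cells, let $P_j=\omega_jP$ and define
\[
c_j=\int z\psi\,dP_j,\qquad\sigma_j^2=\min_x\int(z-x)^2\,dP_j,\qquad e_j=\frac{(c_j)_+^2}{\sigma_j^2+K^{-3}} .
\]
Integration by parts gives $\int_az\psi\,dP=P(a)+xf(x)-x'f(x')$. So $\hat f$ and the empirical law of the same $\lfloor\sqrt N\rfloor$ points give estimates with $\hat e_j-e_j\to0$ in probability.

Retain the pairs of bounded cells with $\hat e_j\ge K^{-3}$, and let $\hat e$ be the sum of their $\hat e_j$. Use the product design with $M_j=\lceil\exp(\Lambda\hat e_j/\hat e)\rceil$. If no pair is retained, use only the identity. When some pair is retained and the observed labeling strictly wins in every retained block, $\hat p=\prod_jM_j^{-1}\le\alpha$.

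\emph{Passing to the limit in $N$.}
Fix $\alpha$ and condition on the first $\lfloor\sqrt N\rfloor$ points and their labels. It suffices to bound the power along any sequence of estimates that converges to the true values. By compactness, we may assume that the $\omega_j$ and $\hat m_j$ converge, and that the retained set and the $M_j$ are constant.

We keep the same notation for the limits and write $m_j=\lim\hat m_j$. The $m_j$ match the true deficits and surpluses, and $\int\psi\,dP_j=0$. The bounds below are uniform over all such limits.

\emph{The retained $e_j$ sum to at least $J-o(1)$ as $\alpha\downarrow0$.}
Let $\bar\psi$ equal $\psi_a=d_a/P(a)$ on cell $a$. Then $\bar\psi\to\psi$ in $L^2(P)$. Consider the pairs with $m_j>0$, and put
\[
J_j=m_j(\psi_{b_j}-\psi_{a_j})=\int\bar\psi^2\,dP_j,\qquad\text{so that}\qquad\sum_jJ_j=\|\bar\psi\|_2^2\to J .
\]
Fix $B$ and a point $z_a$ in each cell. Call a pair \emph{good} if $\psi_{b_j}-\psi_{a_j}\le B$, its cells are bounded, and $z_{b_j}-z_{a_j}\ge1/B$. We bound the total $J_j$ of the other pairs according to the first condition that fails.
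\begin{itemize}
\item For the first, the total is at most $2\int\bar\psi^2\mathbf 1\{|\bar\psi|>B/2\}\,dP$. By uniform integrability, this tends to zero as $B\to\infty$, uniformly in $\alpha$.
\item For the second, it is at most $B$ times the sum of $|d_a|$ over the two unbounded cells. This tends to zero with $\alpha$.
\item For the third, compare $\psi_a$ with $\Psi(z_a)$, where $\Psi$ is bounded and Lipschitz. The total is at most $B^{-1}\mathrm{Lip}(\Psi)\|\psi\|_1+\|\psi\|_2\|\psi-\Psi\|_2+o(1)$.
\end{itemize}

For a good pair, let $l_j$ be the affine function that agrees with $\bar\psi$ at $z_{a_j}$ and $z_{b_j}$. Its slope $\beta$ lies in $[0,B^2]$, so $|l_j-\bar\psi|\le B^2\delta$ on the two cells. Using $\int\psi\,dP_j=0$ and then Jensen's inequality,
\begin{align*}
e_j&\ge2\beta c_j-\beta^2(\sigma_j^2+K^{-3})
\ge\int(2l_j\psi-l_j^2)\,dP_j-B^4K^{-3}\\
&\ge J_j-\int(\psi-l_j)^2\,dP_j-B^4K^{-3}.
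\end{align*}
Summed over good pairs, the error is at most $2\|\psi-\bar\psi\|_2^2+2B^4\delta^2+B^4/K$. The threshold $K^{-3}$ costs at most a further $1/K$. Let $\alpha\downarrow0$, then $B\to\infty$, then $\Psi\to\psi$ in $L^2(P)$. This proves the claim.

\emph{The observed labeling wins in every block.}
For small $\alpha$, the retained $e_j$ sum to at least $J/(1+\eps/2)$. In a retained block, let $\bar g_j$ be the mean label and consider
\[
\frac{\sqrt h}{\sigma_j}\sum_{i\in\text{block }j}(g_i-\bar g_j)Z_i .
\]
Let $\bar z_j$ be the mean of the normalized measure $P_j$. Up to $o_P(1)$, the display is the standardized two-sample mean difference of the bounded variables $\mathbf 1\{i\in\text{block }j\}(Z_i-\bar z_j)$. Their expectations in the two samples differ by $t\sqrt h\,(c_j+o(1))$. So the display converges in law to $N(tc_j/\sigma_j,1)$, whose mean is at least $t\sqrt{e_j}$. Under a uniform relabeling of the block it converges to $N(0,1)$, by the permutation central limit theorem.

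Compare both with the threshold $(1+\eps/2)\sqrt{2\Lambda e_j/J}$. Gaussian tail bounds show that the limiting probability of not strictly winning in block $j$ is at most
\[
e^{-\eps^2\Lambda e_j/(4J)}+(M_j-1)e^{-(1+\eps/2)^2\Lambda e_j/J}
\le e^{-\eps^2\Lambda e_j/(4J)}+e^{-\eps\Lambda e_j/(2J)} .
\]
There are at most $\Lambda^{1/2}$ blocks, and each has $\Lambda e_j\ge\Lambda K^{-3}\ge\Lambda^{1/4}$. The sum of these bounds tends to zero as $\alpha\downarrow0$.
\end{proof}

\section{Design and Implementation of the Optimal Permutations}
\label{sec:design}

\paragraph{Which values to pair.}
Let $F\ge G$ be continuous distribution functions for $P$ and $Q$. At the population level, the nearest-deficit rule pairs the two ends of each interval on which $F-G$ exceeds a given height. For a small shift, it pairs the ends of the intervals on which $f$ exceeds a given height. If $f$ is symmetric and unimodal, these are mirror-image quantiles, which is the complementary pairing proposed by \citet{ho}. For skewed or multimodal data, the rule matches points of equal density.

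\paragraph{How many relabelings to use.}
In Theorem~\ref{thm:local}, the budget $\log(1/\alpha)$ is divided among the blocks in proportion to their information. Unrestricted permutation of all blocks would weight block $j$ by the distance $z_{b_j}-z_{a_j}$, which need not reflect that information. With the prescribed lists, the observed labeling wins in each block and these weights no longer matter. This sufficient condition for rejection can be checked with $\sum_jM_j$ block relabelings, although the reference set has $\prod_jM_j$ elements.

\section{Conclusion}
\label{sec:conclusion}

It is classical that a statistic matched to the alternative attains the optimal exponent \citep{hajek}. We have shown that the choice of permutations alone can do the same. For the difference in means this happens exactly under stochastic ordering, and isotonic regression gives the optimum in every other case. For the MMD it happens at all alternatives exactly when the kernel is a resistance kernel.

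The optimality results concern small significance levels. They do not identify the best design at a fixed level such as $0.05$. The lists used for exponentially small $p$-values are also exponentially long. Permutations tied to the group-ordered indices, as in \citet{kim} and \citet{domingo}, form a different class. They obey the bound $I(P,Q)$, but we have not analyzed their optimum. For the MMD, the case of unequal sample sizes and the best exponent of the Gaussian kernel remain open.

\end{document}
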